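# Complexity Thresholds for Random Primal Information in the Set Partitioning Problem

Claude

*Autonomous unpublished manuscript*

Primal methods for set partitioning, such as the integral simplex using decomposition, rely on an initial solution in which most pairs of consecutive tasks are already those of an optimal solution. This paper determines what such information is worth in the worst case, in the following model. Every column has a fixed number $k\ge3$ of tasks, each link of an optimal solution is retained independently with probability $\rho$, and the algorithm receives the resulting fragments. We find two thresholds. Finding an optimal solution is NP-hard when $\rho^{k-1}<1/2$, that is, when fewer than half of the optimal columns are expected to stay intact. When $\rho^{k-1}>1/2$, it is not NP-hard under nonadaptive randomized reductions unless the polynomial hierarchy collapses. With $m$ tasks and any fixed positive error probability, the problem is solvable in polynomial time when $1-\rho=O(m^{-1/2})$. When $1-\rho\ge m^{-1/2+\delta}$, it is at least as hard as approximating a worst-case lattice problem within a polynomial factor. The threshold of one half also holds for subset sum and for equality-constrained binary programs when a random set of optimal values is revealed.

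*Subject classifications:* set partitioning problem; integral simplex; primal information; computational complexity.

## 1. Introduction

We study the set partitioning problem

$$(\mathbb P)\qquad \min\{cx:\ Ax=e,\ x\in\{0,1\}^n\}$$

when part of an optimal solution is known. The $m$ rows of the binary matrix $A$ are tasks, each column is a path through some of the tasks, and $e$ is the vector of ones.

Balas and Padberg (1972) showed that an optimum can be reached from any integer solution through integer bases. Zaghrouti et al. (2014) made this approach practical with the integral simplex using decomposition (ISUD). They attribute its performance to *primal information*, measured by the percentage of consecutive task pairs of the initial solution that stay together in an optimal solution. Their tests start from random perturbations of an optimum, with 73% to 94% of primal information, and ISUD usually reaches optimality. From a greedy solution with 29%, it stops with some tasks still covered by artificial variables. Their experiments leave open how much primal information is needed, and whether this information alone can make the problem tractable.

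This article answers both questions for independent random perturbations, under standard complexity assumptions. NP-hardness persists until half of the optimal columns are intact, and for nonadaptive reductions it stops exactly there. The problem nevertheless remains intractable until only about $\sqrt m$ links are missing. In particular, no fixed percentage below 100% suffices.

The closest earlier work concerns algorithms with advice. Ghoshal et al. (2024) and Cohen-Addad et al. (2024) introduced the model in which each variable of an optimum is revealed with probability $p$. For sufficiently small $p$, Ghoshal et al. prove hardness of Max 3-Lin under the exponential time hypothesis and a conjecture on linear-size PCPs. Attias et al. (2025) prove hardness of 3-SAT for sufficiently small $p$ under the first of these assumptions. They also give subexponential algorithms for larger $p$, which depend on the clauses being short. Belova et al. (2026) use noisy predictions to accelerate exponential algorithms. Gál et al. (1999) and Sheldon and Young (2013) study the difficulty of *producing* a partial solution, whereas we study the difficulty of using one. Del Pia (2026) derives hardness of binary programs from lattice problems under a different promise, on the Chvátal rank. To our knowledge, no earlier work locates the revealed fraction at which NP-hardness ends for set partitioning or binary programming.

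Section 2 defines the model and recalls the results that we use. Section 3 states the two theorems.

Section 4 proves NP-hardness below one half. It constructs instances whose optimal fragments can be imitated without knowing any solution.

Section 5 proves that no nonadaptive reduction can go above one half unless the polynomial hierarchy collapses.

Section 6 establishes the second threshold, at about $\sqrt m$ missing links.

## 2. Preliminaries

### 2.1. Primal Information

Fix $k\ge3$. A *$k$-instance* is an instance of $\mathbb P$ with integer costs and distinct columns, each containing exactly $k$ tasks. A column visits its tasks in row order and thus has $k-1$ *links*. We identify a solution with its set of columns.

**Definition 1.** Let $T$ be an optimal solution of a $k$-instance. Retain each link of each column of $T$ independently with probability $\rho$, and cut the other links. The resulting paths, including single tasks, are the *fragments* of $T$. Problem $\mathrm{SPP}(k,\rho)$ is to find an optimal solution, given the instance and the fragments.

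A column is *intact* if none of its links is cut. This happens with probability $\rho^{k-1}$.

**Definition 2.** Problem $\mathrm{BP}(p)$ is to find an optimal solution of $\min\{cx:Ax=b,\ x\in\{0,1\}^n\}$, with integer data, when each component of an optimal solution is revealed independently with probability $p$.

**Definition 3.** Fix $\eta\in(0,1)$. A *solver* for either problem is a randomized map, not necessarily efficient, that returns an optimal solution with probability at least $1-\eta$. This must hold for every instance and every optimal solution from which the information is drawn. The returned solution need not agree with that information.

**Definition 4.** A language *reduces nonadaptively* to a problem if a randomized polynomial-time algorithm decides it with probability at least $2/3$, using any solver, and chooses all its queries before seeing any answer. Each call to the solver uses fresh randomness. *NP-hard* refers to these reductions.

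We write $\operatorname{dist}$ for the total variation distance between the laws of two random objects. Rational probabilities are sampled from fair coins with exponentially small error, which is absorbed in the $o(1)$ terms.

### 2.2. Results from Complexity Theory

AM is the class of languages with constant-round interactive proofs (Goldwasser and Sipser 1986, Babai and Moran 1988). If an NP-complete language is in coAM, the polynomial hierarchy collapses (Boppana et al. 1987).

**Proposition 1** (Goldwasser and Sipser 1986). *For a set $\Gamma$ of strings of given length with a polynomial-time membership test, and a number $K>0$, there is a constant-round protocol that accepts with probability at least $0.99$ if $|\Gamma|\ge K$, and at most $0.01$ if $|\Gamma|\le K/2$.*

Let $\operatorname{Ent}(h)$ be the entropy, in bits, of the output of a circuit $h$ on a uniform input.

**Proposition 2** (Goldreich et al. 1999, with Aiello and Håstad 1991). *For a circuit $h$, a number $K$, and an inverse-polynomial $\gamma>0$, there is a constant-round protocol that accepts with probability at least $0.99$ if $\operatorname{Ent}(h)\ge K$, and at most $0.01$ if $\operatorname{Ent}(h)\le K-\gamma$.*

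The published statement has a constant gap. The form above follows by taking independent copies of $h$.

The shortest independent vectors problem (SIVP) asks for $d$ linearly independent vectors of a $d$-dimensional lattice whose maximum length is as small as possible. The worst-case hardness of approximating it within any polynomial factor is a standard assumption of lattice cryptography.

**Proposition 3** (Gentry et al. 2008, after Ajtai 1996). *Let $N$, $\beta$, and a prime $q\ge\beta\cdot\omega(\sqrt{d\log d})$ be polynomially bounded in $d$. Suppose that a polynomial-time algorithm, given independent uniform $h_1,\dots,h_N\in\mathbb Z_q^d$, finds with nonnegligible probability a nonzero $y\in\mathbb Z^N$ with $\sum_g y_gh_g=0$ and $\|y\|_2\le\beta$. Then SIVP can be approximated within $\beta\cdot\tilde O(\sqrt d)$ on every lattice in randomized polynomial time.*

We also use an elementary fact. A binomial variable $J$ with variance $v$ is unimodal, so

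$$\operatorname{dist}(J+1,J)=\max_j\Pr[J=j]=O(v^{-1/2}).\tag{1}$$

## 3. The Two Thresholds

**Theorem 1.** *Fix $k\ge3$ and $\eta\in(0,1)$. In (a) and (b), $\rho\in(0,1)$ is a fixed rational. In (c) and (d), $\rho=\rho(m)$ is a rational computable in time polynomial in $m$.*

*(a) If $\rho^{k-1}<1/2$, then $\mathrm{SPP}(k,\rho)$ is NP-hard, even with $c=0$. It has no polynomial-time solver unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $\rho^{k-1}>1/2$, then every language that reduces nonadaptively to $\mathrm{SPP}(k,\rho)$ is in $\mathrm{AM}\cap\mathrm{coAM}$.*

*(c) If $1-\rho\ge m^{-1/2+\delta}$ for a fixed $\delta\in(0,1/2)$ and all large $m$, then a polynomial-time solver yields a randomized polynomial-time approximation of SIVP within $d^{O(1/\delta)}$.*

*(d) If $1-\rho=O(m^{-1/2})$, then there is a polynomial-time solver.*

No rational $\rho$ satisfies $\rho^{k-1}=1/2$. Hence, unless the polynomial hierarchy collapses, $\mathrm{SPP}(k,\rho)$ is NP-hard in the sense of Definition 4 if and only if $\rho<2^{-1/(k-1)}$. This threshold is 91.7% for $k=9$ and 98.2% for $k=40$, the average column sizes in the aircrew and bus instances of Zaghrouti et al. (2014).

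**Theorem 2.** *Fix $\eta\in(0,1)$ and a rational $p\in(0,1)$.*

*(a) If $p<1/2$, then $\mathrm{BP}(p)$ is NP-hard, even for subset sum.*

*(b) If $p>1/2$, then every language that reduces nonadaptively to $\mathrm{BP}(p)$ is in $\mathrm{AM}\cap\mathrm{coAM}$.*

**Remark 1.** Zaghrouti et al. (2014) perturb an optimum by repeatedly reconnecting two paths. Definition 1 idealizes this process by making the cuts independent and disclosing their positions. Parts (a) and (c) of Theorem 1 also hold when the solver sees less, for instance only an initial solution assembled from the fragments. Part (b) needs only that the intact columns can be recognized, which corresponds to the marking of new columns by the maximum cost in their tests. Part (d) uses the positions of the cuts.

## 4. NP-Hardness Below One Half

The construction has three steps. We first show that when a kind of column is used many times, the fragments do not reveal the exact number (§4.1). Small changes in these numbers then act as hidden integer variables without sign constraints, as in the group relaxation of Gomory (1969), and we use them to impose congruences (§4.2). The remaining binary decisions are spread over many columns so that fewer than half of these columns reveal nothing (§4.3).

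### 4.1. Frequent Columns Mask a Few Additional Fragments

Divide the tasks into $k$ consecutive *layers*, and each layer into *pools*. A *type* is a sequence of pools from consecutive layers. A *column type* is a type of length $k$, and we identify it with the formal sum of its pools. Given the pool sizes and a set of allowed column types, we form the instance whose columns are all paths of these types, at cost zero. It has at most $m^k$ columns.

A nonnegative integer vector $z$, indexed by the allowed types, is *balanced* if

$$\sum_\tau z_\tau\,\tau=\sum_{\text{pools }P}|P|\,P.$$

There is a solution with $z_\tau$ columns of each type $\tau$ exactly when $z$ is balanced. Let $T(z)$ be a uniformly random such solution.

The *profile* of a set of fragments counts its fragments of each type of length at least two. The law of the fragments of $T(z)$ is invariant under permutations within pools, and these permutations act transitively on the partitions into fragments with a given profile. Given the profile, the fragments are therefore uniform among those partitions, whatever $z$ is. They can be sampled by ordering each pool at random. It is thus enough to imitate the profile, which is a sum of independent contributions from the columns.

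Fix a set $\mathcal B$ of column types, called *bulk* types. A type is *masked* if it is a contiguous part of a bulk type, possibly the whole of it. Let $H$ be the random profile produced by $L$ columns of each bulk type, and put $\theta=\min(\rho,1-\rho)^{k-1}$.

**Lemma 1.** *If a fixed profile $K$ counts at most $R$ fragments, all of masked types, then $\operatorname{dist}(H+K,H)=O(R/\sqrt{L\theta})$.*

*Proof.* We may assume $L\theta\ge1$. By the triangle inequality and translation invariance, it suffices to treat a single fragment, of a type $f$ contained in some $\tau\in\mathcal B$. A column of type $\tau$ retains exactly the links of $f$ with some probability $\alpha\ge\theta$. It retains no link with some probability $\alpha'\ge\theta$.

Condition on the set of columns of type $\tau$ that have one of these two outcomes, and on the outcomes of all other columns. Let $\nu$ be the size of this set. Only coordinate $f$ of $H$ remains random. Up to a constant shift, it is binomial with variance $\nu\alpha\alpha'/(\alpha+\alpha')^2$.

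By Chebyshev's inequality, $\nu\ge L(\alpha+\alpha')/2$ except with probability at most $2/(L\theta)$. The variance is then at least $L\theta/4$, and (1) applies. ∎

### 4.2. Bulk Columns Can Impose Any System of Congruences

Let $W\subseteq\mathbb Z_q^d$ contain $0$. For each $u\in W$, create pools $X_u$, $Y_u$, and $Z_u$ in layers $1$, $2$, and $k$, respectively. Each layer $i$ with $3\le i<k$ is a single pool $E_i$. Layer 1 also contains *selector* pools $Q_1,\dots,Q_N$. Define

$$\begin{aligned}
\tau(u,v)&=(X_u,Y_v,E_3,\dots,E_{k-1},Z_{u+v}) &&(u,\ v,\ u+v\in W),\\
\sigma(g,u)&=(Q_g,Y_0,E_3,\dots,E_{k-1},Z_u) &&(u\in W).
\end{aligned}$$

We call the $\tau(u,v)$ *addition types*. With $\zeta_u=Z_u-Z_0$, we have $\sigma(g,u)=\sigma(g,0)+\zeta_u$ and

$$\zeta_u+\zeta_v-\zeta_{u+v}=\tau(u,0)+\tau(0,v)-\tau(u,v)-\tau(0,0).\tag{2}$$

Give *weight* $u$ to $Z_u$, weight $-u$ to $X_u$ and $Y_u$, and weight $0$ to the other pools, and extend linearly. Addition types have weight $0$, while $\sigma(g,u)$ and $\zeta_u$ have weight $u$. Comparing weights in the balance equation imposes a congruence, as in the classical obstruction to transversals of group tables (Hall and Paige 1955). The next lemma gives the converse that we need.

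**Lemma 2.** *Let $\emptyset\ne V\subseteq\mathbb Z_q^d$ and $\ell=\lfloor\log_2q\rfloor+1$. One can construct in polynomial time a set $W\supseteq V\cup\{0\}$ of size $O(|V|d\ell)$ with the following property. If $y\in\mathbb Z^V$ and $\sum_uy_uu=0$, then*

$$\sum_uy_u\zeta_u=\sum_\tau\gamma_\tau\tau$$

*for an integer vector $\gamma$, indexed by the addition types, with $\|\gamma\|_1\le16d\ell\|y\|_1$.*

*Proof.* Represent the elements of $V$ by integer vectors in $[0,q)^d$. Let $\mathbf 1_i$ be the $i$th unit vector, and call $2^j\mathbf 1_i$ a *digit* if $0\le j<\ell$. Write each vector of $V$, and each $q\mathbf 1_i$, as a sum of distinct digits in a fixed order. Let $W$ consist of the residues of $0$, of the digits, and of all partial sums of these expansions.

The positive and negative parts of $y$ define two multisets of vectors whose sums are congruent modulo $q$. For each $i$, add at most $\|y\|_1$ copies of $q\mathbf 1_i$ to one of them, so that the integer sums become equal. Discard zero vectors. Since $\zeta_0=0$, the sum of the $\zeta$'s over each multiset is unchanged. The two multisets now involve at most $2d\ell\|y\|_1$ digits.

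Split every vector into its digits, one digit at a time. Then, while possible, replace two copies of $2^j\mathbf 1_i$ with $j<\ell-1$ by one copy of $2^{j+1}\mathbf 1_i$. There are at most $4d\ell\|y\|_1$ operations, and each changes a sum of $\zeta$'s by plus or minus an expression (2). A multiset of digits that admits no further replacement is determined by its sum. The two final multisets are therefore equal. ∎

### 4.3. Hiding the Binary Decisions

A *selection problem* consists of lists $\Lambda_1,\dots,\Lambda_N\subseteq\mathbb Z_q^d$ and a target $s$. A *selection* is a choice of $u_g\in\Lambda_g$ with $\sum_gu_g=s$. The *$p$-view* of a sequence $(u_g)$ shows each term independently with probability $p$.

The following lemma uses the secret sharing of Shamir (1979) and the multiplication of shares of Ben-Or et al. (1988). Ishai et al. (2007) and Applebaum and Kachlon (2025) apply such methods to NP witnesses, and Ananth et al. (2018) study circuits that tolerate random leakage.

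**Lemma 3.** *Fix $p<1/2$. From an exact cover instance $A^0w=e$, $w\in\{0,1\}^{n_0}$, one can construct in polynomial time a selection problem that has a selection if and only if the instance is feasible. In the feasible case, some random selection has a $p$-view within distance $o(1)$, as $n_0\to\infty$, of the $p$-view of independent uniform members of the lists.*

*Proof.* Choose a prime $q$ with $n_0+2<q\le2n_0+4$, and let $t=(q-3)/2$. Introduce a variable $v_{j\alpha}\in\mathbb Z_q$ for each $j\le n_0$ and each nonzero $\alpha\in\mathbb Z_q$. Impose, modulo $q$,

$$\sum_\alpha\alpha^rv_{j\alpha}=0\qquad(j\le n_0,\ 1\le r\le t+1),\tag{3}$$

$$\sum_\alpha(v_{j\alpha}^2-v_{j\alpha})=0\qquad(j\le n_0),\tag{4}$$

$$-\sum_ja^0_{ij}\sum_\alpha v_{j\alpha}=1\qquad(\text{each row }i).\tag{5}$$

Each left side is a sum of functions of single variables. This is therefore a selection problem, in which the list of $(j,\alpha)$ contains the $q$ possible contributions of $v_{j\alpha}$. These contributions are distinct by (3) with $r=1$.

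Let $f_j$ be the polynomial of degree at most $q-2$ with $f_j(\alpha)=v_{j\alpha}$ for all $\alpha\ne0$. The sum $\sum_{\alpha\neq0}\alpha^i$ equals $-1$ if $q-1$ divides $i$, and $0$ otherwise. Hence (3) says that $\deg f_j\le t$. Also, $\sum_{\alpha\ne0}f(\alpha)=-f(0)$ whenever $\deg f\le q-2$. Since $2t\le q-2$, equation (4) then says that $w_j=f_j(0)$ is $0$ or $1$. Equation (5) says that $A^0w\equiv e$, which means $A^0w=e$ because $q>n_0$. This proves the equivalence.

Given a feasible $w$, choose the $f_j$ independently and uniformly among the polynomials of degree at most $t$ with $f_j(0)=w_j$. Any $t$ values of $f_j$ at nonzero points are independent and uniform. By Hoeffding's inequality, the view shows at least $t+1=(q-1)/2$ values of some $f_j$ with probability at most

$$n_0\exp\bigl(-2(q-1)(1/2-p)^2\bigr)=o(1).\qquad∎$$

### 4.4. Proof of Theorem 1(a)

Exact cover is NP-complete (Karp 1972). Apply Lemma 3 with $p=\rho^{k-1}$, and then Lemma 2 with $V=\{s\}\cup\bigcup_g\Lambda_g$. Let $\mathcal B$ be the set of addition types, and put

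$$D=16d\ell(N+1),\qquad R=k(2D|\mathcal B|+N),\qquad L=\lceil n_0R^2/\theta\rceil.$$

The allowed types are those of $\mathcal B$ and the $\sigma(g,u)$ with $u\in\Lambda_g$. The pool sizes are the coefficients of

$$(L+D)\sum_{\tau\in\mathcal B}\tau+\sum_g\sigma(g,0)+\zeta_s.\tag{6}$$

They are nonnegative, and the instance has polynomial size.

*A solution gives a selection.* Each $Q_g$ contains one task, so a solution has exactly one column of some type $\sigma(g,u_g)$ for each $g$. Comparing weights with (6) gives $\sum_gu_g=s$.

*A selection gives a solution.* By Lemma 2, $\sum_g\zeta_{u_g}-\zeta_s=\sum_\tau\gamma_\tau\tau$ with $|\gamma_\tau|\le D$. Take one column of each type $\sigma(g,u_g)$ and $L+D-\gamma_\tau$ columns of each type $\tau\in\mathcal B$. This vector $z$ is balanced.

*The fragments can be imitated.* Suppose that the exact cover instance is feasible. Draw the random selection of Lemma 3, and then $T(z)$. Write the profile of its fragments as $H+H_0+K$, where

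- $H$ comes from $L$ columns of each bulk type;
- $H_0$ counts the fragments that contain a selector task;
- $K$ counts the remaining fragments.

The vector $H$ is independent of $(H_0,K)$. The vector $K$ counts at most $R$ fragments. All are masked, because a part of $\sigma(g,u)$ that omits $Q_g$ is a part of $\tau(u,0)$. Conditioning on $(H_0,K)$ and applying Lemma 1 gives

$$\operatorname{dist}(H+H_0+K,\ H+H_0)=O(n_0^{-1/2}).$$

Only the last pool of $\sigma(g,u_g)$ depends on $u_g$. The type of the fragment containing $Q_g$ therefore depends on $u_g$ only if that column is intact. Thus $H_0$ can be generated from the $p$-view of the selection. By Lemma 3, replacing the selection by independent uniform list members changes the law of $H+H_0$ by $o(1)$.

The reduction samples this last profile, which requires no knowledge of a solution. It builds uniform fragments with that profile, abandoning the trial if there are none, and calls the solver. If the exact cover instance is feasible, the solver returns a solution with probability at least $1-\eta-o(1)$. Otherwise no solution exists. We make a constant number of independent trials and accept if some answer is a solution. The error is one-sided, so a polynomial-time solver gives $\mathrm{NP}=\mathrm{RP}$. ∎

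**Remark 2.** These instances give feasible starts for ISUD. The layers have equal sizes, so the fragments can be joined into full paths. Add at cost 1 those paths that are not already columns. The resulting initial solution contains every retained link, and at most $m/k$ improvements lead from it to cost zero. Unless $\mathrm{NP}=\mathrm{RP}$, no branching or pricing rule finds all these improvements in polynomial time with probability bounded away from zero.

### 4.5. Proof of Theorem 2(a)

Take the selection problem of Lemma 3, with vectors represented in $[0,q)^d$, and let $L=n_0N^2(d+1)^2$. Use binary variables $y_{gua}$ for $u\in\Lambda_g$, $a\le L$, and $y'_{ia}$ for $i\le d$, $a\le2L$, subject to

$$\sum_{u,a}y_{gua}=1\quad(g\le N),\qquad \sum_{g,u,a}u_iy_{gua}+q\sum_ay'_{ia}=s_i+qL\quad(i\le d).$$

A solution gives a selection. Conversely, a selection satisfies $\sum_g(u_g)_i=s_i+q\kappa_i$ with $0\le\kappa_i<N$. We obtain a solution by setting to one a uniformly chosen copy $y_{gu_ga}$ for each $g$, and a uniformly chosen set of $L-\kappa_i$ variables $y'_{ia}$ for each $i$.

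In block $g$, the variable at one is revealed with probability $p$. In that case the view of the block can be generated from $u_g$. Otherwise only zeros are seen. The set of their positions has likelihood ratio $J/(L(1-p))$ with respect to a $p$-random subset of the block, where $J$ counts the unrevealed copies of $u_g$. Under the latter law $J$ is binomial with mean $L(1-p)$, so the two laws are at distance $O(L^{-1/2})$.

In block $i$, the view is uniform given the numbers of revealed ones and zeros. These numbers are independent binomials with $L-\kappa_i$ and $L+\kappa_i$ trials. By (1), replacing $\kappa_i$ by zero changes their law by $O(NL^{-1/2})$.

Up to distance $o(1)$, all revealed values can thus be generated from the $p$-view of the selection. We conclude with Lemma 3 as in §4.4. Finally, all coefficients are nonnegative. Multiply the equations by successive powers of an integer exceeding every row sum and right side, and add them. This gives one equation with the same binary solutions. ∎

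## 5. NP-Hardness Stops at One Half

We prove Theorems 1(b) and 2(b) together. The instance $I$ is a program

$$\min\{cx:Ax=b,\ x\ge0\text{ integer}\}$$

whose solutions are all binary. The solver can read from its input a set $S$ that contains each column of an optimal solution $T$ independently with probability $p>1/2$. For $\mathrm{SPP}(k,\rho)$, this is the set of intact columns. For $\mathrm{BP}(p)$, add variables $\bar x_j$ and equations $x_j+\bar x_j=1$, so that each revealed value names one column of $T$.

For a set $U$ of columns, let $AU$ denote their sum. Call $U$ *tight* if no set with the same sum is cheaper. Every subset of $T$ is tight, since an exchange would otherwise improve $T$. Moreover, if $U\subseteq T$ and $U'$ is tight with $AU'=b-AU$, then $U$ and $U'$ together form an optimal solution.

The idea is that $S$ can be thinned to a uniform subset $U$ of $T$, and $T\setminus U$ has the same law as $U$. A reduction that produces one half of a solution therefore also produces other halves that complete it, and we can answer its queries from its own output. Arguments that turn a reduction into an interactive proof appear in Bogdanov and Trevisan (2006), among others. We need two lemmas.

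### 5.1. Most Starts Lead to a Good Half

Symmetry will make at least half of the subsets of $T$ useful. To obtain an arbitrarily small error $\eta$, we must reach such a subset from almost every $S$. The proof uses the sequential coupling of Marton (1986).

**Lemma 4.** *For $p\in(1/2,1)$ and $\eta'>0$, there is a constant $C$ with the following property. Let $n\ge\max(2,|T|)$, and let $S$ contain each element of $T$ independently with probability $p$. Form $U$ by keeping each element of $S$ with probability $1/(2p)$ and adding each element of $T\setminus S$ with probability $1/n$. If a family $\mathcal U$ contains at least half of the subsets of $T$, and $\Pr[S\in\mathcal S]\ge\eta'$, then*

$$\Pr[U\in\mathcal U,\ S\in\mathcal S]\ge n^{-C}.$$

*Proof.* Identify sets with incidence vectors. Let $U^*$ be uniform on $\mathcal U$, and let $S^*$ have the law of $S$ conditioned on $\mathcal S$. Put

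$$a_i=\Pr[U^*_i=1\mid U^*_1,\dots,U^*_{i-1}],\qquad b_i=\Pr[S^*_i=1\mid S^*_1,\dots,S^*_{i-1}].$$

Couple the two vectors by drawing independent uniform $\xi_i\in[0,1]$ and setting $U_i^*=1$ when $\xi_i\le a_i$, and $S_i^*=1$ when $\xi_i\le b_i$.

The relative entropy of $U^*$ with respect to a uniform subset is at most $\ln2$. That of $S^*$ with respect to $S$ is at most $\ln(1/\eta')$. With $\Delta_i=|a_i-1/2|+|b_i-p|$, the chain rule and Pinsker's inequality give

$$\mathbb E\sum_i\Delta_i^2\le\ln(2/\eta').\tag{7}$$

The pair $(U_i,S_i)$ takes the values $(1,1),(0,1),(0,0),(1,0)$ with probabilities

$$\tfrac12,\qquad p-\tfrac12,\qquad(1-p)(1-1/n),\qquad(1-p)/n.$$

If $a_i\le b_i$, the corresponding probabilities for $(U^*_i,S^*_i)$, given the past, are $a_i$, $b_i-a_i$, $1-b_i$, and $0$. The relative entropy of this step is at most its $\chi^2$-divergence, which is $O(\Delta_i^2+1/n)$.

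If $a_i>b_i$, then $\Delta_i>p-1/2$. All four reference probabilities are $\Omega(1/n)$, so the relative entropy of the step is $O(\log n)=O(\Delta_i^2\log n)$.

By the chain rule and (7), the relative entropy of $(U^*,S^*)$ with respect to $(U,S)$ is at most $C\ln n$. Since $(U^*,S^*)$ always lies in $\mathcal U\times\mathcal S$, this relative entropy is at least $-\ln\Pr[U\in\mathcal U,\ S\in\mathcal S]$. ∎

### 5.2. Random Preimages Can Be Certified

The next lemma is a variant of the protocols of Akavia et al. (2006) and Haitner et al. (2010). We include a proof of the form that we use.

**Lemma 5.** *Suppose that an input $\phi$ determines, in polynomial time, a circuit $h$ and a polynomial-time randomized test of the following form. The test computes values $y_1,\dots,y_N$ from its coins, where $y_i$, for a uniform index $i$, is distributed as the output of $h$ on a uniform input. It receives independent uniform preimages of these values and decides whether $\phi\in\mathcal L$ correctly with probability at least $0.6$. Then $\mathcal L\in\mathrm{AM}\cap\mathrm{coAM}$.*

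*Proof.* The hypothesis is symmetric in $\mathcal L$ and its complement, so it suffices to give a constant-round protocol for $\mathcal L$. Let $h$ have $\ell$ input bits, let $\varepsilon=1/1000$, and put

$$\lambda=\mathbb E\sum_i\log_2|h^{-1}(y_i)|=N(\ell-\operatorname{Ent}(h)).$$

The prover names a multiple $\lambda'$ of $\varepsilon$ and proves $\lambda\le\lambda'$ by Proposition 2 with $\gamma=\varepsilon/N$. An honest prover takes $\lambda'<\lambda+\varepsilon$. A prover with $\lambda\ge\lambda'+\varepsilon$ is rejected with probability at least $0.99$, so assume that $\lambda<\lambda'+\varepsilon$.

The verifier sends coins for $J$ independent runs of the test. Let $\Omega$ be the set of all tuples of preimages for these runs, and let $\Gamma\subseteq\Omega$ contain the tuples for which a majority of the runs accept. The prover uses Proposition 1 to show that

$$|\Gamma|\ge2^{(\lambda'-3\varepsilon)J}.\tag{8}$$

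The number $\log_2|\Omega|$ is a sum of $J$ independent variables in $[0,N\ell]$ with mean $\lambda$. For a sufficiently large polynomial $J$, it is within $\varepsilon J$ of $\lambda J$ with probability at least $0.99$. By Hoeffding's inequality, the expected fraction of $\Omega$ on which the majority is wrong is at most $\exp(-0.02J)$. By Markov's inequality, this fraction is at most $2^{-0.02J}$ with probability at least $0.99$.

Suppose that both events occur. If $\phi\in\mathcal L$ and the prover is honest, then $|\Gamma|\ge|\Omega|/2\ge2^{(\lambda'-2\varepsilon)J-1}$, and (8) holds. If $\phi\notin\mathcal L$, then $|\Gamma|\le2^{(\lambda'-18\varepsilon)J}$, which is less than half the bound in (8). ∎

### 5.3. Answering a Reduction from Its Own Queries

Fix a nonadaptive reduction and its input $\phi$. By repeating queries, assume that it makes exactly $r$ of them, where $r$ is a power of two. Let $n\ge2$ be a power of two, polynomial in $|\phi|$, that bounds the number of columns in every query. We make no assumption on how the sets $S$ in these queries are distributed.

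A *half* of a query $(I,S)$ is obtained by keeping each column of $S$ with probability $1/(2p)$ and adding each other column of $I$ with probability $1/n$. We round $1/(2p)$ to polynomially many binary digits, so that the probability of every half changes by a factor of at most two.

Consider the following experiment: run the reduction with fresh coins, choose one of its queries uniformly, and draw a half $U$. Let $\mu$ be the law of $(I,U)$. The *key* of $(I,U)$ consists of $I$ and the unordered pair $\{AU,\ b-AU\}$. Let $h$ be the circuit that maps the coins of the experiment to the key. For a vector $a$, define

- $w(I,a)$, the $\mu$-probability that the instance is $I$, $AU=a$, and $U$ is tight;
- $t(I,a)$, the $\mu$-probability of the key $(I,\{a,b-a\})$.

Each key is counted at most twice, so $\sum_{I,a}t(I,a)\le2$. Call $U$ *good* for $I$ if it is contained in an optimal solution and

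$$w(I,b-AU)\ge w(I,AU).$$

Take $C$ from Lemma 4 with $\eta'=\eta/2$. Put $R_1=\lceil8n^C\ln(2/\eta)\rceil$ and $R_2=40rR_1$.

**Recombination Procedure**

*Step 1.* Draw $R_1$ independent halves $U$ of the query.

*Step 2.* For each half whose key has positive probability, draw $R_2$ independent pairs $(I,U')$ from $\mu$ conditioned on that key.

*Step 3.* Return the cheapest solution formed by a half $U$ and one of its sets $U'$, or report failure if there is none.

Let $\mathcal O$ run this procedure with one *correction*: if some half is good and the result is not optimal, $\mathcal O$ returns an optimal solution instead. On instances with more than $n$ columns, which are never queried, $\mathcal O$ returns an optimal solution whenever there is one.

**Proposition 4.** *$\mathcal O$ is a solver.*

*Proof.* Fix an instance with at most $n$ columns and an optimal solution $T$. For every $U\subseteq T$, at least one of $U$ and $T\setminus U$ is good. The family $\mathcal U$ of good subsets of $T$ thus contains at least half of all subsets. Let

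$$\mathcal S=\{S\subseteq T:\ \Pr[U\cap T\in\mathcal U\mid S]<n^{-C}\},$$

with probabilities computed before rounding. Lemma 4 implies $\Pr[S\in\mathcal S]<\eta/2$.

Independently of $U\cap T$, no column outside $T$ is added with probability at least $(1-1/n)^n\ge1/4$. For $S\notin\mathcal S$, each half is therefore good with probability at least $n^{-C}/8$ after rounding. The probability that none of the $R_1$ halves is good is then at most $\eta/2$. If one is good, $\mathcal O$ returns an optimal solution. ∎

**Proposition 5.** *When the reduction runs with $\mathcal O$, a correction occurs with probability at most $1/20$.*

*Proof.* A correction requires a good half $U$ for which no sampled $U'$ is tight with $AU'=b-AU$. For a uniformly chosen query and any one of its halves, $(I,U)$ has law $\mu$.

Good halves are tight, so a good half with instance $I$ and sum $a$ occurs with probability at most $w(I,a)$. Each of its samples succeeds with probability

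$$\frac{w(I,b-a)}{t(I,a)}\ge\frac{w(I,a)}{t(I,a)}.$$

Since $x(1-x)^{R_2}\le1/R_2$ on $[0,1]$, the probability that the half is good and all its samples fail is at most

$$\sum_{I,a:\ t(I,a)>0}w(I,a)\Bigl(1-\frac{w(I,a)}{t(I,a)}\Bigr)^{R_2}\le\sum_{I,a}\frac{t(I,a)}{R_2}\le\frac2{R_2}.$$

Summing over the $r$ queries and their $R_1$ halves gives $2rR_1/R_2=1/20$. ∎

*Proof of Theorems 1(b) and 2(b).* By Propositions 4 and 5, the reduction is correct with probability at least $2/3-1/20>0.6$ when its queries are answered by the uncorrected procedure. This computation takes polynomial time, apart from $rR_1R_2$ nonadaptive requests for uniform preimages under $h$. A uniformly chosen request is distributed as the output of $h$. Lemma 5 applies. ∎

## 6. Tractability Begins at About $\sqrt m$ Missing Links

### 6.1. With Fewer Missing Links, Matching Is Sufficient

*Proof of Theorem 1(d).* Suppose that $1-\rho\le\gamma m^{-1/2}$ for a constant $\gamma>0$. The expected number of columns of $T$ with at least two cuts is at most

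$$\frac mk\binom{k-1}2(1-\rho)^2\le\frac{k\gamma^2}2.$$

With probability at least $1-\eta$, there are at most $t=\lceil k\gamma^2/(2\eta)\rceil$ such columns.

Fix the intact columns. Enumerate all sets of at most $t$ disjoint columns that are unions of remaining fragments. For each set, form a graph on the fragments still uncovered. Join two fragments when their union is a column, and give the edge the cost of that column. Compute a minimum-cost perfect matching if one exists (Edmonds 1965), and return the best solution found.

The running time is polynomial because $t$ is constant. If $T$ has at most $t$ columns with two or more cuts, one of the candidates costs no more than $T$. ∎

**Remark 3.** If $1-\rho=o(m^{-1/2})$, then with probability $1-o(1)$ no enumeration is needed. For odd $k$, the graph is bipartite between short and long fragments. The linear relaxation restricted to these columns is then integral, and no branching is needed.

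### 6.2. With More Missing Links, the Problem Is as Hard as SIVP

*Proof of Theorem 1(c).* A solver for $\rho$ gives one for any larger probability, by cutting further links. We may therefore assume $\rho\ge1/2$.

We construct an instance with three layers. For $k>3$, append to each task of the last layer its own chain of $k-3$ new tasks, and extend the columns accordingly. Solutions correspond one to one, and the new links can be cut without knowing the solution. Let $m$ be the number of tasks after this extension. We apply Lemma 1 to the three-layer instance, with

$$\theta=(1-\rho)^2\ge m^{-1+2\delta}.$$

For a large dimension $d$, put $N=d^2$, $L=d^{\lceil17/\delta\rceil}$, and $\beta=3Ld$. Choose a prime $q\in[\beta d,2\beta d]$. We solve the problem of Proposition 3 for given $h_1,\dots,h_N$. We may assume that all are nonzero, since a unit vector is otherwise an answer.

Draw a uniform $x\in\{0,1\}^N$ and let $s=\sum_gx_gh_g$. Apply Lemma 2 to $V=\{s,h_1,\dots,h_N\}$. Let $\mathcal B$ consist of the addition types and all $\sigma(g,0)$ and $\sigma(g,h_g)$. These are also the allowed types. With $D=16d\ell(N+1)$ and $M=L+D+1$, take as pool sizes the coefficients of

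$$M\sum_{\tau\in\mathcal B}\tau+\zeta_s.\tag{9}$$

*The fragments can be imitated without $x$.* By Lemma 2, $\sum_gx_g\zeta_{h_g}-\zeta_s=\sum_\tau\gamma_\tau\tau$ with $|\gamma_\tau|\le D$. The counts

$$z_\tau=M-\gamma_\tau,\qquad z_{\sigma(g,h_g)}=M+x_g,\qquad z_{\sigma(g,0)}=M-x_g$$

are balanced and lie in $[L,L+2D+2]$. The profile of the fragments of $T(z)$ is therefore $H+K$, where $K$ is independent of $H$ and counts $R=O(D|\mathcal B|)$ masked fragments.

Since $\ell=O(\log d)$, we have $D=O(d^4)$, $|W|=O(d^4)$, $|\mathcal B|=O(d^8)$, and $R=O(d^{12})$. Also $M\le2L$ and $L\le m=O(d^8L)$. Hence

$$L\theta\ge(L/m)\,m^{2\delta}=\Omega(d^{-8}L^{2\delta})=\Omega(d^{26}).$$

Lemma 1 gives $\operatorname{dist}(H+K,H)=O(1/d)$. We sample $H$, build fragments from it as in §4.4, and call the solver. It returns a solution with probability at least $1-\eta-o(1)$. Its input depends on $x$ only through $s$.

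*A solution gives a short vector.* Let the returned solution contain $M+x'_g$ columns of type $\sigma(g,h_g)$. Since $|Q_g|=2M$, we have $|x'_g|\le M$. Comparing weights with (9) gives $\sum_gx'_gh_g=s$. Thus $y=x-x'$ satisfies

$$\sum_gy_gh_g=0,\qquad\|y\|_2\le(M+1)d\le\beta.$$

It remains to show that $y\ne0$, which follows from the usual collision argument for Ajtai's function. Given $h_1,\dots,h_N$ and $s$, the vector $x$ is uniform among the binary vectors with sum $s$ and is independent of $x'$. Therefore $\Pr[x'=x]\le q^d/2^N=o(1)$. Proposition 3 now gives an approximation of SIVP within $\beta\cdot\tilde O(\sqrt d)=d^{O(1/\delta)}$. ∎

## 7. Conclusion

Random primal information changes the worst-case complexity of set partitioning at two points. NP-hardness under nonadaptive reductions ends when half of the optimal columns are intact, unless the polynomial hierarchy collapses. The same threshold governs subset sum and equality-constrained binary programs. Polynomial solvability begins only when the number of missing links falls to $m^{1/2+o(1)}$, assuming that SIVP is hard to approximate within polynomial factors.

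Under the latter assumption, a polynomial guarantee for ISUD from a fixed percentage of primal information must use further properties of the instances. Our hard instances have many interchangeable tasks and many optimal solutions, and they make no claim about particular crew scheduling problems.

Three questions remain: whether Theorems 1(b) and 2(b) extend to adaptive reductions, whether $\mathrm{BP}(1/2)$ is NP-hard, and whether the same thresholds hold for the dependent cuts produced by the perturbation process of Zaghrouti et al. (2014).
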